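\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sig}{\mathsf{s}}
\newcommand{\ts}{\theta^*}
\newcommand{\tc}{\theta^\circ}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Removing plug-in bias with complex weights: Root-$n$ inference, misspecified regression, and a sharp dimension threshold}
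\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization estimates the best linear predictor by plugging in the empirical distribution. With $n$ observations in dimension $d$, its bias can exceed its standard error as soon as $d\gg n^{1/2}$. For logistic regression with an unknown design and no model for the labels, the best correction we know of reaches $d\approx n^{2/3}$.
We show that the true limit is $d\asymp n/\log n$.
For $d\le cn/\log n$, refitting with random \emph{complex} weights gives a $\sqrt n$-consistent and asymptotically normal estimate of any coefficient, with the classical sandwich variance. The correction takes nearly linear time, and it covers sub-Gaussian designs and every convex loss whose derivative is bounded and analytic in a strip.
For $d\ge Cn/\log n$, no estimator is $\sqrt n$-consistent, and when $d$ is proportional to $n$ no polynomial rate is possible.
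Least squares behaves differently: the same weights give $\sqrt n$-consistency for $d\le cn$ and the sandwich variance for all $d=o(n)$.
\end{abstract}

\section{Introduction}

This paper studies inference on one coefficient, or one linear contrast $a^\top\ts$, of the risk minimizer
\begin{equation}\label{eq:target}
\ts=\argmin_{\theta\in\R^d}\ \E_{(x,y)\sim P}\,\ell(x^\top\theta,y),
\end{equation}
where $\ell$ is a convex loss and $P$ is unknown. We assume no model for $y$ given $x$, so $\ts$ is simply the best linear predictor under $\ell$. Given an i.i.d.\ sample, the plug-in estimator is the empirical risk minimizer (ERM)
\begin{equation}\label{eq:erm}
\bar\theta=\argmin_{\theta\in\R^d}\ \frac1n\sum_{i=1}^n\ell(x_i^\top\theta,y_i).
\end{equation}
In fixed dimension, $\sqrt n\,a^\top(\bar\theta-\ts)$ is asymptotically normal with the sandwich variance \citep{huber,white}. This is the basis of model-robust confidence intervals.

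\paragraph{Plug-in bias in high dimension.}
The normal approximation persists while $d\ll n^{1/2}$, up to logarithms \citep{portnoy,heshao}. Beyond that point a bias of order $d/n$ can dominate the standard error \citep{lin}, even though $\bar\theta$ is consistent for all $d=o(n)$. Three kinds of correction are available.
\begin{itemize}
\item[(i)] \textbf{First-order corrections.} Removing the leading bias term extends the range to about $n^{2/3}$. This was shown for least squares by \citet{ckr}, and for general $Z$-estimators, using the jackknife, by \citet{lin}.
\item[(ii)] \textbf{Higher-order expansions.} Iterated corrections reach $d=n^{\alpha}$ for any $\alpha<1$ when the target is a known, sufficiently smooth function of a parameter that can be estimated at rate $\sqrt{d/n}$ \citep{kolt,koltli}; see also \citet{robins}. Least squares has this form, through $\E xx^\top$ and $\E xy$, and for it \citet{ck} reach $d=o(n/\log^2n)$. The logistic minimizer is not determined by any fixed number of moments.
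\item[(iii)] \textbf{Exact asymptotics.} The ERM can be characterized and corrected with $d$ proportional to $n$ when the design is Gaussian and the model is correct \citep{elkaroui,sur}. The corrections rely on these assumptions.
\end{itemize}
For misspecified logistic regression, this leaves the range from $n^{2/3}$ to $n$ undecided. We know of neither an estimator nor an impossibility result there.

\begin{center}
\emph{Up to which dimension can a coefficient of the risk minimizer be estimated at rate $n^{-1/2}$,\\ and can a fast algorithm reach that limit?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Loss & Dimension & Conclusion\\
\midrule
ERM \citep{heshao} & smooth & $d\ll n^{1/2}$ & normal limit\\
Bias correction \citep{ckr} & squared & $d\ll n^{2/3}$ & normal limit\\
Jackknife \citep{lin} & smooth & $d\ll n^{2/3}$ & normal limit\\
Cross-fitted expansion \citep{ck} & squared & $d=o(n/\log^2n)$ & normal limit\\
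\midrule
Complex weights (Theorem \ref{thm:upper}) & analytic & $d\le cn/\log n$ & normal limit\\
Any estimator (Theorem \ref{thm:lower}) & logistic & $d\ge Cn/\log n$ & no $\sqrt n$ rate\\
Complex weights (Theorem \ref{thm:ls}) & squared & $d=o(n)$ & normal limit\\
Complex weights (Theorem \ref{thm:ls}) & squared & $d\le cn$ & $\sqrt n$ rate\\
\bottomrule
\end{tabular}
\caption{Ranges of the dimension for root-$n$ inference on $a^\top\ts$. The symbol $\ll$ hides logarithms. The assumptions differ between rows: earlier results for smooth losses need only finitely many derivatives, and those for the squared loss allow heavier tails than ours.}
\label{tab}
\end{table}

\subsection{Contributions}
We determine the limit up to a constant factor (Table \ref{tab}).
\begin{itemize}
\item We reweight the observations by independent complex numbers with $\E w=1$ and $\E w^j=0$ for all $j\ge2$. Plug-in bias comes from terms in which one observation appears more than once, and these weights cancel such terms to every order. For $d\le cn/\log n$ the estimator has the classical linear expansion, and Wald intervals are valid.
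\item For the logistic loss we prove a minimax lower bound of order $\sqrt{d/n}\,\exp(-C\sqrt{n\log n/d})$. It holds regardless of computation. Thus $n\asymp d\log d$ observations are necessary and sufficient for root-$n$ inference.
\item For the squared loss we remove the logarithm altogether. The threshold therefore depends on the loss, even among analytic losses.
\end{itemize}

\section{Problem Setting}

We observe i.i.d.\ copies $z_1,\dots,z_n$ of $z=(x,y)\sim P$, with $x\in\R^d$ and $n\ge3$. Let $\psi(t,y)=\partial_t\ell(t,y)$, and let primes denote derivatives in $t$. Fix a unit vector $a\in\R^d$. The Hessian, the influence function and the sandwich variance are
\[
H=\E\,\psi'(x^\top\ts,y)xx^\top,\qquad
\phi_a(z)=-\psi(x^\top\ts,y)\,a^\top H^{-1}x,\qquad
\sigma_a^2=\E\,\phi_a(z)^2 .
\]
Throughout,
\[
D=d+\log n,\qquad \delta=D/n .
\]
On $\CC^d$, $\|\cdot\|$ is the Euclidean or operator norm, $u^\top v$ involves no conjugation, and $\Ball(r)=\{\theta\in\CC^d:\|\theta-\ts\|\le r\}$. The sub-Gaussian norm is $\|X\|_{\rm sg}=\inf\{s>0:\E e^{|X|^2/s^2}\le2\}$. We write $\sig(t)=1/(1+e^{-t})$.

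\subsection{Some Examples}
\begin{Example}[Logistic regression]\label{ex:log}
Here $y\in\{\pm1\}$ and $\ell(t,y)=\log(1+e^{-yt})$, so $\psi(t,y)=-y\,\sig(-yt)$. The conditional law of $y$ is arbitrary.
\end{Example}
\begin{Example}[Robust and smoothed quantile regression]\label{ex:rob}
For $y\in\R$ and $q\in(0,1)$, take $\psi(t,y)=\sig(t-y)-q$. This is quantile regression smoothed by a logistic kernel of fixed bandwidth. For $q=1/2$ it is the log-cosh loss.
\end{Example}
\begin{Example}[Least squares]
Here $\psi(t,y)=t-y$. It is unbounded, and we treat it separately in Section \ref{sec:ls}.
\end{Example}

\subsection{The Estimator}
\begin{Definition}
A \emph{complex weight} is $w=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$.
\end{Definition}
For $t\in\CC$, let $[t]$ be $t$ with its imaginary part clipped to $[-1,1]$. Using the analytic extension of $\psi$, define for $\theta\in\CC^d$
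\[
g(\theta,z)=\psi([x^\top\theta],y)\,x,\qquad G(\theta)=\E\,g(\theta,z).
\]
First compute the ERM $\bar\theta$. Then repeat the following for $b=1,\dots,B$. Draw i.i.d.\ complex weights $w_1,\dots,w_n$, independently of everything else. Starting from $\bar\theta$, take $T$ steps of
\begin{equation}\label{eq:gd}
\theta\leftarrow\theta-\frac{\gamma}{n}\sum_{i=1}^nw_i\,g(\theta,z_i),
\end{equation}
and call the result $\theta^{(b)}$. The estimator is
\begin{equation}\label{eq:est}
\hat\theta=\frac1B\sum_{b=1}^B\Re\theta^{(b)} .
\end{equation}
If \eqref{eq:erm} has no unique solution, set $\bar\theta=0$. Given $\bar\theta$, the cost is $O(BTnd)$ arithmetic operations and evaluations of $\psi$.

\section{Assumptions and Main Tools}

\begin{Assumption}\label{as:loss}
For each $y$, the loss $\ell(\cdot,y)$ is convex, and $\psi(\cdot,y)$ extends to a holomorphic function on $\{|\Im t|<2\}$ that is bounded by $K$.
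\end{Assumption}
\begin{Assumption}\label{as:dist}
For every unit $u\in\R^d$, $\|u^\top x\|_{\rm sg}\le K$. The point $\ts$ satisfies $\E\,\psi(x^\top\ts,y)x=0$ and $H\succeq I/K$.
\end{Assumption}
The coordinates of $x$ may be dependent or discrete, and may include an intercept. A strip of any other fixed width reduces to this one by rescaling. Appendix \ref{app:verify} checks the assumptions for Examples \ref{ex:log} and \ref{ex:rob}.

The letters $c,C$ and the notation $O(\cdot)$ refer to constants that depend only on $K\ge1$. The small constant $c_*$ also depends only on $K$, and is chosen after all the others.

\subsection{Complex Weights and Cauchy's Formula}
\begin{Lemma}\label{lem:cauchy}
If $f$ is holomorphic on $\{|w|<3\}$ and $w$ is a complex weight, then $\E f(w)=f(0)+f'(0)$. Also, $\Re w$ has mean one and variance one.
\end{Lemma}
\begin{proof}
We have $\E e^{\mathrm i\varphi}=1/2$ and $\E e^{\mathrm ij\varphi}=0$ for $j\ge2$. Integrate the Taylor series of $f$ term by term. Finally, $\E(2\cos\varphi)^2=2$.
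\end{proof}
On average, a holomorphic statistic therefore responds \emph{linearly} to each observation. No real weight can achieve this, since it would need $\E w^2=0$.

Lemma \ref{lem:cauchy} is a form of differentiation by contour integration \citep{lyness}, and \eqref{eq:gd} is a complex version of the weighted bootstrap \citep{cb}. Imaginary noise has long been used to cancel Gaussian measurement error of known variance, and the poles of the logistic function are a known obstacle there \citep{stef,novick}. Our weights cancel the sampling error of an unknown distribution.

\section{Main Result: The Dimension Threshold}

\subsection{General Recipe: One Observation at a Time}
Fix one draw of the weights. As in Lindeberg's method, we pass from the population equation to the weighted sample equation in $n$ steps. Define
\[
F_k(\theta)=\frac1n\sum_{i\le k}w_ig(\theta,z_i)+\frac{n-k}{n}G(\theta),\qquad
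F_k^\circ=F_{k-1}-\frac1nG .
\]
In $F^\circ_k$ the $k$-th slot is empty. Filling it with the population gives $F_{k-1}$, and filling it with the weighted observation gives $F_k$. Leave-one-out comparisons of this kind are used for regression by \citet{elkaroui}, and for the gap between a particle system and its mean-field limit by \citet{crw} and \citet{swn}.

Let $\cE_k$ be the event that, for all $j\le k$ and all nonempty $S\subseteq\{1,\dots,k\}$,
\begin{gather}
\Big\|\frac1n\sum_{i\le j}w_i\psi(x_i^\top\ts,y_i)x_i\Big\|\le C_0\sqrt\delta,\qquad
\Big\|\frac1n\sum_{i\le j}\big(w_i\psi'(x_i^\top\ts,y_i)x_ix_i^\top-H\big)\Big\|\le C_0\sqrt\delta,\label{eq:E1}\\
\Big\|\sum_{i\in S}x_ix_i^\top\Big\|\le C_0\Big(D+|S|\log\frac{en}{|S|}\Big).\label{eq:E2}
\end{gather}
For a suitable $C_0$ this event has high probability (Lemma \ref{lem:conc}). On it, $F_k$ has a unique zero $\theta_k$ in a ball $\Ball(r_0)$ of constant radius (Lemma \ref{lem:zeros}). We have $\theta_0=\ts$, and \eqref{eq:gd} computes $\theta_n$. Let
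\[
\cG_k=\cE_k\cap\Big\{\max_{i\le k}|x_i^\top(\theta_k-\ts)|\le\tfrac12\Big\}.
\]
On $\cG_k$ none of the first $k$ observations is clipped at $\theta_k$. The next theorem says that $(\theta_k)$ is almost a martingale for as long as this lasts. Write $\E_{k-1}$ for the expectation over $(z_k,w_k)$ with the past fixed.

\begin{Theorem}[One step]\label{thm:step}
Suppose Assumptions \ref{as:loss} and \ref{as:dist} hold and $\delta\log n\le c_*$. Fix a past $(z_i,w_i)_{i<k}$ in $\cG_{k-1}$. There are a set $A_k$ with $P(A_k^c)\le n^{-10}$ and a function $M_k\in\CC^d$ of $(z_k,w_k)$, both depending measurably on the past, such that:
\begin{itemize}
\item[(i)] $\E_{k-1}M_k=0$, and conditionally on the past $\|u^\top M_k\|_{\rm sg}\le C\|u\|/n$ for all $u\in\R^d$;
\item[(ii)] $\E_{k-1}|a^\top M_k-w_k\phi_a(z_k)/n|^2\le C\delta/n^2$;
\item[(iii)] on $\cE_k\cap\{z_k\in A_k\}$,
\[
\|\theta_k-\theta_{k-1}-M_k\|\le C\sqrt D/n^2,\qquad |x_k^\top(\theta_k-\ts)|\le\tfrac14 .
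\]
\end{itemize}
\end{Theorem}
The proof is in Appendix \ref{app:step}. The theorem also sustains its own hypothesis. After $z_i$ has arrived, the fitted value $x_i^\top\theta_k$ is nearly a martingale with total variance $O(\delta)$. All $n$ fitted values therefore move by $O(\sqrt{\delta\log n})$, which keeps them inside the strip.

\subsection{Analytic Losses: Upper Bound}
\begin{Theorem}\label{thm:upper}
Suppose Assumptions \ref{as:loss} and \ref{as:dist} hold and $(d+\log n)\log n\le c_*n$. Let $0<\gamma\le c$, $T\ge C\gamma^{-1}\log n$ and $1\le B\le n$. There is an event $\Omega_0$ of probability at least $1-n^{-6}$ such that, for every unit $a\in\R^d$,
\begin{equation}\label{eq:main}
\E\bigg[\ind_{\Omega_0}\Big(a^\top(\hat\theta-\ts)-\frac1n\sum_{i=1}^n\phi_a(z_i)\Big)^2\bigg]\le\frac Cn\Big(\frac{d+\log n}{n}+\frac1B\Big).
\end{equation}
\end{Theorem}
One draw of the weights already gives $\sqrt n$-consistency. Letting $B$ grow, however slowly, recovers the variance that the ERM has in fixed dimension. With $B=\lceil\log n\rceil$ and a constant step size, the correction costs $O(nd\log^2n)$.

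The usual variance estimate needs no correction. Let $\hat\sigma_a^2=a^\top\hat H^{-1}\hat\Sigma\hat H^{-1}a$, where
\[
\hat H=\frac1n\sum_i\psi'(x_i^\top\bar\theta,y_i)x_ix_i^\top,\qquad
\hat\Sigma=\frac1n\sum_i\psi(x_i^\top\bar\theta,y_i)^2x_ix_i^\top .
\]
\begin{Corollary}\label{cor:ci}
Take any sequence of problems satisfying the conditions of Theorem \ref{thm:upper}, with $K$ fixed, $n,B\to\infty$ and $\liminf\sigma_a>0$. Then $\sqrt n\,a^\top(\hat\theta-\ts)/\hat\sigma_a$ converges in distribution to $N(0,1)$.
\end{Corollary}
Both statements are proved in Appendix \ref{app:upper}.

\subsection{Logistic Loss: Matching Lower Bound}
The logarithm in Theorem \ref{thm:upper} keeps the complex fitted values away from the poles of $\psi$. It turns out that every estimator must pay it. Let $\mathcal P_d(K)$ be the set of laws on $\R^d\times\{\pm1\}$ that satisfy Assumption \ref{as:dist} for the logistic loss and have $\|\ts\|\le2$. Write $\alpha(P)$ for the first coordinate of $\ts$.

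\begin{Theorem}\label{thm:lower}
There are absolute constants $K_0,c,C>0$ such that the following holds for $K\ge K_0$ and $101\le d\le n$. With
\[
r_{n,d}=c\sqrt{\frac dn}\,\exp\Big(-C\sqrt{\frac{n\log n}{d}}\Big),
\]
every estimator $\hat\alpha$, randomized or not, satisfies
\[
\sup_{P\in\mathcal P_d(K)}\PP_P\big(|\hat\alpha-\alpha(P)|\ge r_{n,d}\big)\ge0.4 .
\]
Moreover, any interval with $95\%$ coverage over $\mathcal P_d(K)$ has length at least $2r_{n,d}$, with probability at least $2/3$, under some two-class Gaussian mixture for which the logistic model is correct.
\end{Theorem}
The proof, in Appendix \ref{app:lower}, compares two mixtures of hypotheses \citep{tsybakov}. It hides a fast oscillation along a direction that the data reveal only in part. Hidden directions and periodic labels also appear in computational lower bounds \citep{dks,szb}. Here an oscillation of frequency $\omega\asymp\sqrt{n\log n/d}$ is statistically invisible, yet the poles of $\sig$ at $\pm\mathrm i\pi$ let it move $\alpha(P)$ by $e^{-\pi\omega}$ times its amplitude.

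\paragraph{The threshold.}
Let $R_{n,d}$ be the infimum of those $r$ for which some estimator has $\PP_P(|\hat\alpha-\alpha(P)|>r)\le1/3$ for all $P\in\mathcal P_d(K)$. Theorem \ref{thm:upper} with Chebyshev's inequality, and Theorem \ref{thm:lower}, give the following for fixed $K\ge K_0$, large $n$ and $d\le n$:
\[
\begin{array}{ll}
R_{n,d}\le Cn^{-1/2}&\text{if } d\le cn/\log n,\\[2pt]
R_{n,d}\ge n^{-1/4}&\text{if } d\ge Cn/\log n,\\[2pt]
R_{n,d}\ge n^{-o(1)}&\text{if } d\log n/n\to\infty .
\end{array}
\]
In particular, no correction in the proportional regime can give root-$n$ intervals that are valid over this class.

\subsection{Least Squares}\label{sec:ls}
For the squared loss $\psi$ has no poles, so no clipping is needed. We use \eqref{eq:est} with
\[
\theta^{(b)}=\Big(\sum_iw_ix_ix_i^\top\Big)^{-1}\sum_iw_ix_iy_i ,
\]
and $\theta^{(b)}=0$ if the matrix is singular.
\begin{Theorem}\label{thm:ls}
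Let $\psi(t,y)=t-y$. Suppose Assumption \ref{as:dist} holds, $\|y-x^\top\ts\|_{\rm sg}\le K$, $d+\log n\le c_*n$ and $1\le B\le n$. Then \eqref{eq:main} holds for an event $\Omega_0$ of probability at least $1-n^{-6}$.
\end{Theorem}
The proof is in Appendix \ref{app:ls}. The estimator is thus $\sqrt n$-consistent in a proportional regime. For $d=o(n)$ and $B\to\infty$ it has the classical linear expansion, and hence the classical normal limit. For sub-Gaussian data this removes the factor $\log^2n$ from the condition of \citet{ck}.

\section{Conclusion}
Root-$n$ inference in misspecified logistic regression is possible up to dimension of order $n/\log n$ and no further, and a nearly linear-time refit with complex weights reaches this order. The constants in the upper and lower bounds are far apart, so the results locate only the order of the threshold. We do not determine the exact minimax rate above it. The upper bound needs an analytic loss and sub-Gaussian covariates. The lower bound uses misspecified alternatives, and does not apply to a procedure that may assume the logistic model.

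{\small
\begin{thebibliography}{99}
\bibitem[Chang and Kuchibhotla(2026)]{ck} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. Preprint, 2026.
\bibitem[Chang et al.(2023)]{ckr} W. Chang, A. K. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint, 2023.
\bibitem[Chatterjee and Bose(2005)]{cb} S. Chatterjee and A. Bose. Generalized bootstrap for estimating equations. \emph{Ann. Statist.}, 33, 2005.
\bibitem[Chen et al.(2022)]{crw} F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.
\bibitem[Diakonikolas et al.(2017)]{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[El Karoui et al.(2013)]{elkaroui} N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 110, 2013.
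\bibitem[He and Shao(2000)]{heshao} X. He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73, 2000.
\bibitem[Huber(1967)]{huber} P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Fifth Berkeley Symposium}, 1967.
\bibitem[Koltchinskii(2022)]{kolt} V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Koltchinskii and Li(2023)]{koltli} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
\bibitem[Laurent and Massart(2000)]{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Lin et al.(2024)]{lin} L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for $Z$-estimators. Preprint, 2024.
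\bibitem[Lyness and Moler(1967)]{lyness} J. N. Lyness and C. B. Moler. Numerical differentiation of analytic functions. \emph{SIAM J. Numer. Anal.}, 4, 1967.
\bibitem[Novick and Stefanski(2002)]{novick} S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. \emph{JASA}, 97, 2002.
\bibitem[Portnoy(1988)]{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 1988.
\bibitem[Robins et al.(2008)]{robins} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
\bibitem[Song et al.(2021)]{szb} M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[Stefanski(1989)]{stef} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.
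\bibitem[Sur and Cand\`es(2019)]{sur} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS}, 116, 2019.
\bibitem[Suzuki et al.(2023)]{swn} T. Suzuki, D. Wu and A. Nitanda. Convergence of mean-field Langevin dynamics: time and space discretization, stochastic gradient, and variance reduction. Preprint, 2023.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vershynin(2018)]{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[White(1982)]{white} H. White. Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50, 1982.
\end{thebibliography}}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Checking the Assumptions}\label{app:verify}
If $|\Im t|<2$, then $e^t$ lies in the sector $\{|\arg|<2\}$, whose distance from $-1$ is $\sin2>0.9$. Hence $\sig$ is holomorphic and bounded by $10/9$ on the strip. Assumption \ref{as:loss} follows for Examples \ref{ex:log} and \ref{ex:rob}.

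For the logistic loss, suppose that $\|u^\top x\|_{\rm sg}\le K_1$ for all unit $u$, that $\E xx^\top\succeq I/K_1$, and that $\|\theta\|\le K_1$. By Cauchy--Schwarz there is $L=L(K_1)$ with $\E(u^\top x)^2\ind\{|x^\top\theta|>L\}\le1/(2K_1)$. Therefore
\begin{equation}\label{eq:curv}
\E\,\sig'(x^\top\theta)xx^\top\succeq\frac{\sig'(L)}{2K_1}\,I .
\end{equation}
So Assumption \ref{as:dist} holds for such designs whenever $\|\ts\|\le K_1$.

We also record some consequences of the assumptions that are used without comment. By Cauchy's estimates, $|\psi'|,|\psi''|\le C$ on $\{|\Im t|\le1\}$. For complex $u$ we have $\|u^\top x\|_{\rm sg}\le2K\|u\|$. By H\"older's inequality, the expectation of a product of a bounded number of factors $|u_j^\top x|$ is then at most $C\prod_j\|u_j\|$. Testing against unit vectors shows that $G$ is bounded by $C$ and is $C$-Lipschitz on $\CC^d$.

\section{Proof of Theorem \ref{thm:step}}\label{app:step}
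Call a map $F$ \emph{$\epsilon$-linear} on a set if, for all $\theta,\theta'$ in the set,
\[
\|F(\theta)-F(\theta')-H(\theta-\theta')\|\le\epsilon\|\theta-\theta'\| .
\]
The facts we need about such maps are Lemmas \ref{lem:fix} and \ref{lem:zeros}. On $\cE_{k-1}$, \eqref{eq:E2} gives
\begin{equation}\label{eq:norms}
\max_{i<k}\|x_i\|\le C_1\sqrt D,\qquad \Big\|\frac1n\sum_{i<k}x_ix_i^\top\Big\|\le C,\qquad C_1:=\sqrt{2C_0}.
\end{equation}
Since $1/n\le\delta\le c_*$, we may take $n$ larger than any given constant.

\subsection{Emptying the Slot}
Let $\tc$ be the zero of $F_k^\circ$ given by Lemma \ref{lem:zeros}. It depends only on the past, and $\|\tc-\ts\|\le C\sqrt\delta$. Put $\Delta^-=\theta_{k-1}-\tc$. We have
\begin{equation}\label{eq:minus}
F_k^\circ(\tc+\Delta^-)=-G(\theta_{k-1})/n ,
\end{equation}
so $\|\Delta^-\|\le C/n$ by \eqref{eq:inv}. Set $\rho=C_2\sqrt D/n$, where $C_2\ge6K^2C_1$ is a constant large enough that $\|\Delta^-\|\le\rho$. Note that $\rho\le\sqrt\delta$ and $\sqrt D\rho=C_2\delta$.

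Define
\[
A=\big\{z:\ \|x\|\le C_1\sqrt D,\ \ |x^\top(\tc-\ts)|\le\tfrac18\big\}.
\]
By Lemma \ref{lem:conc} and $\delta\log n\le c_*$, we have $P(A^c)\le n^{-12}+2e^{-c/\delta}\le2n^{-12}$. For $\|\Delta\|<2\rho$, the definitions of $\cG_{k-1}$ and $A$ give
\begin{equation}\label{eq:strip}
\begin{aligned}
|x_i^\top(\tc+\Delta-\ts)|&\le\tfrac12+C\delta&&(i<k),\\
|x^\top(\tc+\Delta-\ts)|&\le\tfrac18+C\delta&&(z\in A).
\end{aligned}
\end{equation}
Since $\ts$ is real, none of these points is clipped. Hence
\begin{align*}
\Phi(\Delta)={}&\frac1n\sum_{i<k}w_i\big(g(\tc+\Delta,z_i)-g(\tc,z_i)\big)\\
&+\frac{n-k}n\int_A\big(g(\tc+\Delta,z)-g(\tc,z)\big)\,P(\mathrm dz)
\end{align*}
is holomorphic on $\{\|\Delta\|<2\rho\}$.

The difference $\Phi-F_k^\circ(\tc+\cdot)$ is an integral over $A^c$. It vanishes at $0$, and by Cauchy--Schwarz its Lipschitz constant is at most $CP(A^c)^{1/2}\le n^{-5}$. Thus, for $\|\Delta\|\le\rho$,
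\begin{equation}\label{eq:sur}
\|\Phi(\Delta)-F_k^\circ(\tc+\Delta)\|\le n^{-5},
\end{equation}
and $\Phi$ is $C\sqrt\delta$-linear on this ball by Lemma \ref{lem:zeros}. Its Jacobian $J$ at $0$ therefore satisfies
\begin{equation}\label{eq:J}
\|J-H\|\le C\sqrt\delta,\qquad\|J^{-1}\|\le2K,\qquad\|J^{-1}-H^{-1}\|\le C\sqrt\delta .
\end{equation}
Write $\Phi(\Delta)=J\Delta+R(\Delta)$ and $m(\Delta)=\max_{i<k}|x_i^\top\Delta|$, with $m=0$ if $k=1$. The Taylor remainder of $\psi$ at $z_i$ is at most $Cm(\Delta)|x_i^\top\Delta|$, and at $z\in A$ it is at most $C|x^\top\Delta|^2$. By \eqref{eq:cs} and \eqref{eq:norms},
\begin{equation}\label{eq:R}
\|R(\Delta)\|\le C\big(m(\Delta)+\|\Delta\|\big)\|\Delta\| .
\end{equation}

\subsection{Filling the Slot with the Population}
We have $m(\Delta^-)\le C\sqrt D/n$, so $\|R(\Delta^-)\|\le C\sqrt D/n^2$. Also $\|G(\theta_{k-1})-G(\tc)\|\le C/n$. Substituting these bounds and \eqref{eq:sur} into \eqref{eq:minus} gives
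\begin{equation}\label{eq:pop}
\Delta^-=-\frac1nJ^{-1}G(\tc)+O(\sqrt D/n^2).
\end{equation}

\subsection{Filling the Slot with an Observation}
For $z\in A$ and $|w|<3$, consider the map
\[
\Delta\mapsto\Phi(\Delta)+\frac wn\,g(\tc+\Delta,z),\qquad\|\Delta\|\le\rho .
\]
Its second term is $C\delta$-Lipschitz, so the map is $C\sqrt\delta$-linear. Its value at $0$ has norm at most $3KC_1\sqrt D/n\le\rho/(2K)$. By Lemma \ref{lem:fix} it has a unique zero $\Delta(w,z)$ in the ball, and
\begin{equation}\label{eq:Delta}
\Delta(w,z)=-\frac wn\,\psi\big(x^\top(\tc+\Delta(w,z)),y\big)J^{-1}x-J^{-1}R(\Delta(w,z)).
\end{equation}
The contraction iterates started at $0$ are holomorphic in $w$ and converge uniformly. So $\Delta(\cdot,z)$ is holomorphic on $\{|w|<3\}$, and $\Delta$ is measurable in $z$ and in the past. We have $\Delta(0,z)=0$, and differentiating \eqref{eq:Delta} gives $\partial_w\Delta(0,z)=-J^{-1}g(\tc,z)/n$. Lemma \ref{lem:cauchy} now yields the exact identity
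\begin{equation}\label{eq:exact}
\E_w\,\Delta(w,z)=-\frac1nJ^{-1}g(\tc,z).
\end{equation}

To bound the remainder in \eqref{eq:Delta}, let
\[
A_k=A\cap\Big\{z:\ \max_{i<k}|x_i^\top J^{-1}x|\le C_3\sqrt{D\log n}\Big\}.
\]
With the past fixed, $\|x_i^\top J^{-1}x\|_{\rm sg}\le C\sqrt D$. Hence $P(A_k^c)\le n^{-10}$ for a large constant $C_3$. For $z\in A_k$ and $\Delta=\Delta(w,z)$, multiply \eqref{eq:Delta} by $x_i^\top$ and use \eqref{eq:R}:
\[
m(\Delta)\le C\sqrt{D\log n}/n+C\delta\,(m(\Delta)+\rho).
\]
Since $C\delta\le1/2$, we obtain $m(\Delta)\le C\sqrt{D\log n}/n$. Applying \eqref{eq:R} again,
\begin{equation}\label{eq:Rsmall}
\|R(\Delta(w,z))\|\le\frac{CD\sqrt{\log n}}{n^2}=\frac{C\sqrt\delta}{n}\sqrt{\delta\log n}\le\frac{C\sqrt\delta}{n}\qquad(z\in A_k).
\end{equation}

\subsection{Combining the Estimates}
Let $V=\Delta(w_k,z_k)$ if $z_k\in A_k$, and $V=0$ otherwise. Define $M_k=V-\E_{k-1}V$.

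\emph{Part (i).} By \eqref{eq:Delta} and \eqref{eq:Rsmall}, $n|u^\top V|\le C(|u^\top J^{-1}x_k|+\|u\|)$. Thus $\|u^\top V\|_{\rm sg}\le C\|u\|/n$, and centering changes only the constant.

\emph{Part (ii).} Put $W=a^\top V-w_k\phi_a(z_k)/n$. On $A_k$, the argument of $\psi$ in \eqref{eq:Delta} differs from $x_k^\top\ts$ by at most $|x_k^\top(\tc-\ts)|+C\delta$. Hence
\begin{align*}
n|W|\le{}&C|a^\top(J^{-1}-H^{-1})x_k|+C\sqrt\delta\\
&+C|a^\top H^{-1}x_k|\big(|x_k^\top(\tc-\ts)|+\delta+\ind\{z_k\notin A_k\}\big).
\end{align*}
By \eqref{eq:J}, $\E_{k-1}|W|^2\le C\delta/n^2$. Since $w_k\phi_a(z_k)$ has mean zero, the variable in (ii) equals $W-\E_{k-1}W$, whose second moment is no larger.

\emph{Part (iii).} Integrating \eqref{eq:exact} over $A_k$ gives $\E_{k-1}V=-J^{-1}G(\tc)/n+O(n^{-6})$. By \eqref{eq:pop},
\[
\|\E_{k-1}V-\Delta^-\|\le C\sqrt D/n^2 .
\]
On $\cE_k\cap\{z_k\in A_k\}$, \eqref{eq:sur} shows that $\|F_k(\tc+V)\|\le n^{-5}$. So $\theta_k=\tc+V+O(n^{-5})$ by \eqref{eq:inv}. Subtracting $\theta_{k-1}=\tc+\Delta^-$ gives the first bound. The second follows from \eqref{eq:strip}. \qed

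\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:ci}}\label{app:upper}

\paragraph{No observation is clipped.}
Consider one draw of the weights, and set $M_k=0$ outside $\cG_{k-1}$. Then $(M_k)$ is a martingale difference sequence. Fix $i$. For $j>i$, the variables $\ind\{\|x_i\|\le C_1\sqrt D\}\,x_i^\top M_j$ are martingale differences with conditional sub-Gaussian norm at most $C\sqrt D/n$. Multiplying conditional moment generating functions, separately for real and imaginary parts, we get for every $k\le n$
\[
\PP\Big(\|x_i\|\le C_1\sqrt D,\ \Big|\sum_{j=i+1}^kx_i^\top M_j\Big|>\tfrac18\Big)\le4e^{-c/\delta}\le n^{-12}.
\]
Let $\Omega_1$ be the event that none of these deviations occurs, that $\cE_n$ holds, and that $z_k\in A_k$ for every $k$ at which $\cG_{k-1}$ holds. Then $\PP(\Omega_1^c)\le n^{-10}+n^{-12}+n^{-9}\le n^{-8}$.

On $\Omega_1$ every $\cG_k$ holds, by induction. The event $\cG_0$ is trivial. If $\cG_0,\dots,\cG_{k-1}$ hold, then Theorem \ref{thm:step}(iii) applies at steps $1,\dots,k$. For $i\le k$ it gives
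\[
|x_i^\top(\theta_k-\ts)|\le|x_i^\top(\theta_i-\ts)|+\Big|\sum_{j=i+1}^kx_i^\top M_j\Big|+n\|x_i\|\frac{C\sqrt D}{n^2}\le\frac14+\frac18+C\delta\le\frac12 .
\]

\paragraph{Linear expansion.}
Summing Theorem \ref{thm:step}(iii) over $k$, we have on $\Omega_1$
\begin{equation}\label{eq:lin}
a^\top(\theta_n-\ts)=\frac1n\sum_{k=1}^nw_k\phi_a(z_k)+N+O(\sqrt D/n),
\end{equation}
where $N=\sum_k\ind_{\cG_{k-1}}\big(a^\top M_k-w_k\phi_a(z_k)/n\big)$. The terms of $N$ are martingale differences, so part (ii) gives $\E|N|^2\le C\delta/n$.

\paragraph{Optimization and averaging.}
Apply Lemmas \ref{lem:conc} and \ref{lem:zeros} with all weights equal to one. With probability at least $1-n^{-12}$, the unweighted equation has a unique zero in $\Ball(r_0)$, and this zero lies in $\Ball(C\sqrt\delta)$. It is real, because the contraction started at $\ts$ stays real. It is thus an isolated stationary point of a convex function, so it is the unique minimizer $\bar\theta$.

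Let $\Omega_0$ be the intersection of this event with the $B$ copies of $\Omega_1$. Then $\PP(\Omega_0^c)\le n^{-6}$. On $\Omega_0$, the iteration \eqref{eq:gd} is a contraction of $\Ball(r_0)$ with factor $1-\gamma/(2K)$. So each $\theta^{(b)}$ is within $n^{-2}$ of its own $\theta_n$.

Now average the real parts of \eqref{eq:lin} over $b$. The average of the terms $N$ has second moment at most $C\delta/n$, by convexity. Let $\bar w_i$ be the average of $\Re w_i$ over the $B$ draws. By Lemma \ref{lem:cauchy} and independence,
\[
\E\Big(\frac1n\sum_i(\bar w_i-1)\phi_a(z_i)\Big)^2=\frac{\sigma_a^2}{nB}\le\frac C{nB}.
\]
This proves \eqref{eq:main}. \qed

\paragraph{Proof of Corollary \ref{cor:ci}.}
We have $\delta\le c_*/\log n\to0$ and $\E|\phi_a|^3\le C$. By \eqref{eq:main} and Lyapunov's central limit theorem, $\sqrt n\,a^\top(\hat\theta-\ts)/\sigma_a$ converges to $N(0,1)$.

Let $f$ be $\psi'$ or $\psi^2$. Both are bounded and Lipschitz on $\R$. Replacing $\bar\theta$ by $\ts$ in $\frac1n\sum_if(x_i^\top\bar\theta,y_i)x_ix_i^\top$ changes the $i$-th coefficient by at most $C\lambda_i$, where $\lambda_i=\min\{1,|x_i^\top(\bar\theta-\ts)|\}$. On $\Omega_0$ we have $\frac1n\sum_i\lambda_i^2\le C\delta$, so the matrix changes by at most $C\sqrt\delta$ by Lemma \ref{lem:gram}. At $\ts$, the proof of Lemma \ref{lem:conc} shows that the matrix is within $C\sqrt\delta$ of its mean with probability tending to one. Hence $\hat\sigma_a^2-\sigma_a^2\to0$ in probability, and Slutsky's lemma applies. \qed

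\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Construction}
Put $p=d-1$ and
\[
\epsilon=\frac1{100},\qquad\omega=\sqrt{\frac{n\log n}{\epsilon p}}\ge1,\qquad\tau=c_1\sqrt{\frac pn},
\]
where $c_1\le1/10$ is a small absolute constant. For $\mu\in\R^p$, define $P_{\mu,\tau}$ by
\[
\zeta\sim N(\mu,I_p),\qquad\PP(y=\pm1\mid\zeta)=\frac{1\pm\tau\cos(2\omega\mu^\top\zeta)}2,\qquad x=(1,y\zeta).
\]
Define $P_{\mu,0}$ in the same way with $0$ in place of $\tau$. Observing $(x,y)$ is the same as observing $(\zeta,y)$.

Draw $\mu\sim N(0,\frac\epsilon nI_p)$, and let $Q_0$ and $Q_\tau$ be the resulting mixtures of $P_{\mu,0}^{\otimes n}$ and $P_{\mu,\tau}^{\otimes n}$. By Markov's inequality,
\begin{equation}\label{eq:prior}
\PP(\|\mu\|>\tfrac12)\le4\epsilon p/n\le0.04 .
\end{equation}

\subsection{The Coefficients Are Separated}
Fix $0<\|\mu\|\le1/2$. Under $P_{\mu,0}$, the label is uniform and $y\zeta\mid y\sim N(y\mu,I_p)$. The logistic model is therefore correct, with parameter $\theta^\mu=(0,2\mu)$. In particular $\alpha(P_{\mu,0})=0$.

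For $u=(u_1,u')$ we have $|u^\top x|\le|u_1|+|u'^\top\zeta|$. So under both laws, $x$ is sub-Gaussian with an absolute constant. Under $P_{\mu,0}$, $\E xx^\top=\operatorname{diag}(1,I+\mu\mu^\top)\succeq I$, and $P_{\mu,\tau}\ge\frac12P_{\mu,0}$. By \eqref{eq:curv}, both risks are $c_0$-strongly convex on $\{\|\theta\|\le2\}$, for an absolute $c_0>0$.

The risk under $P_{\mu,\tau}$ at $\theta=(\alpha,\vartheta)$ is $\E\log(1+e^{-\alpha y-\vartheta^\top\zeta})$. When $\alpha=0$, its gradient in $\vartheta$ depends only on the law of $\zeta$. That law is the same as under $P_{\mu,0}$, so this gradient vanishes at $\theta^\mu$. The full gradient at $\theta^\mu$ is thus $-\tau\Gamma e_1$, where $e_1$ is the first basis vector and
\[
\Gamma=\E\big[\cos(\omega Z)\,\sig(-Z)\big],\qquad Z=2\mu^\top\zeta\sim N(v^2/2,v^2),\qquad v=2\|\mu\|\le1 .
\]
The density of $Z$ with respect to $N(0,v^2)$ is $e^{t/2-v^2/8}$. Moreover,
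\[
e^{t/2}\sig(-t)=\frac1{2\cosh(t/2)}=\frac12\int_\R\frac{e^{\mathrm ist}}{\cosh(\pi s)}\,\mathrm ds .
\]
By Fubini's theorem and symmetry in $s$,
\[
\Gamma=\frac{e^{-v^2/8}}2\int_\R\frac{e^{-v^2(s-\omega)^2/2}}{\cosh(\pi s)}\,\mathrm ds\ \ge\ \frac{e^{-5/8}}2e^{-\pi\omega}\ \ge\ \frac14e^{-\pi\omega},
\]
where we kept only $s\in[\omega-1,\omega]$.

Choose $c_1<c_0/2$. The gradient at $\theta^\mu$ has norm at most $\tau\le c_1$, so strong convexity places the minimizer $\ts$ under $P_{\mu,\tau}$ within distance $1$ of $\theta^\mu$. Both laws therefore belong to $\mathcal P_d(K_0)$ for an absolute $K_0$.

Let $\bar H$ be the average of the Hessian over the segment from $\theta^\mu$ to $\ts$. Then $\bar H(\ts-\theta^\mu)=\tau\Gamma e_1$. The matrix $\bar H$ is positive definite with $\bar H_{11}\le1/4$, so $(\bar H^{-1})_{11}\ge1/\bar H_{11}\ge4$. Hence
\begin{equation}\label{eq:sep}
\alpha(P_{\mu,\tau})\ge4\tau\Gamma\ge\tau e^{-\pi\omega}=:2r .
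\end{equation}

\subsection{The Mixtures Are Close}
The law of $\zeta_{1:n}$ is the same under $Q_0$ and $Q_\tau$. Under $Q_0$, the labels are i.i.d.\ uniform and independent of $\zeta_{1:n}$. Thus
\[
\frac{\mathrm dQ_\tau}{\mathrm dQ_0}=\int\prod_{i=1}^n\big(1+\tau y_i\cos(2\omega\mu^\top\zeta_i)\big)\,\PP(\mathrm d\mu\mid\zeta_{1:n}).
\]
Let $\mu,\mu'$ be conditionally independent draws from this posterior. Squaring and averaging over the labels gives
\begin{equation}\label{eq:chi}
1+\chi^2(Q_\tau\|Q_0)=\E\prod_{i=1}^n\big(1+\tau^2\cos(2\omega\mu^\top\zeta_i)\cos(2\omega\mu'^\top\zeta_i)\big).
\end{equation}

Condition on $(\mu,\mu')$. Writing $f$ for densities, the conditional density of $\zeta_{1:n}$ is proportional to $f(\zeta_{1:n}\mid\mu)f(\zeta_{1:n}\mid\mu')/f(\zeta_{1:n})$. Take any orthonormal basis of $\R^p$, and collect the $j$-th coordinates of $\zeta_1,\dots,\zeta_n$ into a vector in $\R^n$. These $p$ vectors are conditionally independent and Gaussian, with precision matrix
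\[
\Lambda=2I_n-(I_n+\epsilon\Pi)^{-1}=I_n+\frac\epsilon{1+\epsilon}\Pi,
\]
where $\Pi$ is the orthogonal projection onto the constant vectors. Since $\Lambda\succeq I_n$, each of these densities is at most $\sqrt{\det\Lambda}\le\sqrt{1+\epsilon}$ times the Gaussian density with the same mean and covariance $I_n$.

Choose the basis so that the span of its first two vectors contains $\mu$ and $\mu'$. The product in \eqref{eq:chi} is nonnegative and depends only on those two coordinates. At the cost of a factor $1+\epsilon$, we may therefore treat the $\zeta_i$ as independent Gaussians with identity covariance. For such a Gaussian, whatever its mean,
\[
\big|\E\cos(2\omega\mu^\top\zeta_i)\cos(2\omega\mu'^\top\zeta_i)\big|\le q:=\max_\pm\exp\big(-2\omega^2\|\mu\pm\mu'\|^2\big).
\]
It follows that $1+\chi^2(Q_\tau\|Q_0)\le(1+\epsilon)\,\E e^{n\tau^2q}$.

The vectors $\mu\pm\mu'$ are centered isotropic Gaussians. Their variance per coordinate is at least twice the posterior variance, that is, at least $2\epsilon/((1+\epsilon)n)\ge\epsilon/n$. We use the bound $\PP(\chi^2_p\le p-2\sqrt{pt})\le e^{-t}$ of \citet[Lemma 1]{lm} with $t=p/16$. Outside an event of probability $2e^{-p/16}$, both squared norms are at least $\epsilon p/(2n)$, and then $q\le1/n$. Always $q\le1$. Since $\tau^2\le1/100$, $n\tau^2\le p/100$ and $p\ge100$,
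\[
1+\chi^2(Q_\tau\|Q_0)\le1.01\,\big(e^{0.01}+2e^{-p/20}\big)\le1.04 .
\]
Therefore $\mathrm{TV}(Q_0,Q_\tau)\le\frac12\sqrt{0.04}=0.1$.

\subsection{Reduction to Testing}
For any estimator, $Q_0(\hat\alpha\ge r)+Q_\tau(\hat\alpha<r)\ge0.9$, so one of the two terms is at least $0.45$. By \eqref{eq:prior} and \eqref{eq:sep}, under some law in $\mathcal P_d(K_0)$ the error is at least $r$ with probability at least $0.41$. Also $r\ge r_{n,d}$ for suitable absolute $c$ and $C$.

Let $\mathcal I$ be an interval with $95\%$ coverage. Under $Q_0$ it misses $0$ with probability at most $0.09$. Under $Q_\tau$ it misses $[2r,\infty)$ with probability at most $0.09$, so under $Q_0$ it does so with probability at most $0.19$. Hence $Q_0(|\mathcal I|\ge2r)\ge0.72$. By \eqref{eq:prior}, this probability is at least $0.68$ under $P_{\mu,0}$ for some $\|\mu\|\le1/2$. \qed

\section{Proof of Theorem \ref{thm:ls}}\label{app:ls}
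Write $\xi=y-x^\top\ts$, so that $\E\xi x=0$ and $H=\E xx^\top$. Define
\[
S_k=\frac1n\sum_{i\le k}w_ix_ix_i^\top+\frac{n-k}nH,\qquad b_k=\frac1n\sum_{i\le k}w_i\xi_ix_i,\qquad h_k=S_k^{-1}b_k .
\]
On $\cE_k$ the inverse exists, by \eqref{eq:E1}. We have $h_0=0$, and the weighted estimator is $\ts+h_n$.

Fix a past in $\cE_{k-1}$. Let $J=S_{k-1}-H/n$ and $h^\circ=J^{-1}b_{k-1}$. Then \eqref{eq:J} holds, and $\|h^\circ\|,\|h_{k-1}\|\le C\sqrt\delta$. From $(J+H/n)h_{k-1}=Jh^\circ$ we get
\[
h_{k-1}-h^\circ=-\frac1nJ^{-1}Hh_{k-1}=-\frac1nJ^{-1}Hh^\circ+O(n^{-2}).
\]
Let $A=\{z:\|x\|\le C_1\sqrt D\}$. For $z\in A$ and $|w|<3$ we have $|w\,x^\top J^{-1}x|/n\le C\delta\le1/2$. Hence
\[
\Delta(w,z)=\frac{w\,(\xi-x^\top h^\circ)}{n+w\,x^\top J^{-1}x}\,J^{-1}x
\]
is holomorphic in $w$. Let $V=\Delta(w_k,z_k)$ if $z_k\in A$, and $V=0$ otherwise. On $\cE_k$, substitution into $S_kh_k=b_k$ shows that $h_k=h^\circ+V$. By Lemma \ref{lem:cauchy} and $P(A^c)\le n^{-12}$,
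\[
\E_{k-1}V=-\frac1nJ^{-1}Hh^\circ+O(n^{-6}).
\]
So $M_k=V-\E_{k-1}V$ satisfies $h_k-h_{k-1}=M_k+O(n^{-2})$ on $\cE_k$.

Finally, $W=a^\top V-w_k\phi_a(z_k)/n$ obeys
\begin{align*}
n|W|\le{}&C\big(|\xi_k|+|x_k^\top h^\circ|\big)\big(|a^\top(J^{-1}-H^{-1})x_k|+\delta|a^\top H^{-1}x_k|\big)\\
&+C|a^\top H^{-1}x_k|\big(|x_k^\top h^\circ|+|\xi_k|\ind\{z_k\notin A\}\big),
\end{align*}
so $\E_{k-1}|W|^2\le C\delta/n^2$. Summing over $k$ gives \eqref{eq:lin} on $\cE_n$, with $h_n$ in place of $\theta_n-\ts$ and $\cE_{k-1}$ in place of $\cG_{k-1}$. Let $\Omega_0$ be the intersection of the $B$ copies of $\cE_n$, and average as in Appendix \ref{app:upper}. \qed

\section{Auxiliary Lemmas}

\subsection{Concentration}
\begin{Lemma}\label{lem:conc}
Suppose Assumption \ref{as:dist} holds, $\delta\le1$, $\|\psi(x^\top\ts,y)\|_{\rm sg}\le C$ and $|\psi'(x^\top\ts,y)|\le C$. Let the weights be i.i.d.\ and independent of the data, with $\E w=1$ and $|w|\le2$. For a large enough constant $C_0$, $\PP(\cE_n^c)\le n^{-12}$. In particular, $\PP(\|x\|>C_1\sqrt D)\le n^{-12}$.
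\end{Lemma}
\begin{proof}
We use two standard facts \citep[Sections 2.8, 4.2 and 4.4]{versh}. First, the unit sphere of $\R^d$ has a $1/4$-net of size at most $9^d$. The norm of a real vector, or of a real symmetric matrix, is at most twice the largest absolute value of its linear or quadratic form on this net. Second, by Bernstein's inequality, a sum of at most $n$ independent centered variables with sub-exponential norm at most $C$ exceeds $s$ in absolute value with probability at most $2\exp(-c\min\{s^2/n,s\})$.

For $u$ in the net, the real and imaginary parts of $w_i\psi(x_i^\top\ts,y_i)u^\top x_i$ and of $w_i\psi'(x_i^\top\ts,y_i)(u^\top x_i)^2-u^\top Hu$ are such variables. Take $s=t\sqrt{nD}$ with $t\ge1$. The failure probability is at most $2e^{-ctD}$. For a large constant $t$, a union bound over the net and over $j\le n$ gives \eqref{eq:E1}.

For fixed $u$ and $S$, Markov's inequality gives $\PP(\sum_{i\in S}(u^\top x_i)^2>K^2t)\le2^{|S|}e^{-t}$. There are at most $(en/j)^j$ sets of size $j$. A union bound over $u$, $j$ and $S$ gives \eqref{eq:E2}. The last claim is the case $S=\{1\}$.
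\end{proof}

\begin{Lemma}\label{lem:gram}
If $\lambda_i\ge0$, $v\in\CC^d$ and $|\eta_i|\le\lambda_i|x_i^\top v|$, then
\begin{equation}\label{eq:cs}
\Big\|\sum_i\eta_ix_i\Big\|\le\Big\|\sum_i\lambda_ix_ix_i^\top\Big\|\,\|v\| .
\end{equation}
On $\cE_k$, if $\lambda_i\in[0,1]$ and $\frac1n\sum_{i\le k}\lambda_i^2\le r^2$ with $r\ge\delta$, then $\|\frac1n\sum_{i\le k}\lambda_ix_ix_i^\top\|\le Cr$.
\end{Lemma}
\begin{proof}
For \eqref{eq:cs}, test against a unit vector and apply Cauchy--Schwarz with weights $\lambda_i$. For the second claim, let $S_s=\{i\le k:\lambda_i>s\}$, so that $|S_s|/n\le\min\{1,r^2/s^2\}$. We have $q\log(e/q)\le Cq^{3/4}$ on $(0,1]$. By \eqref{eq:E2},
\[
\Big\|\frac1n\sum_{i\le k}\lambda_ix_ix_i^\top\Big\|\le\int_0^1\Big\|\frac1n\sum_{i\in S_s}x_ix_i^\top\Big\|\,\mathrm ds\le C\delta+C\int_0^\infty\min\{1,(r/s)^{3/2}\}\,\mathrm ds\le Cr.\qedhere
\]
\end{proof}

\subsection{Zeros of the Estimating Equations}
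\begin{Lemma}\label{lem:fix}
Let $F$ be $\frac1{2K}$-linear on a closed ball in $\CC^d$ with center $v$ and radius $r$. Then on this ball
\begin{equation}\label{eq:inv}
\|\theta-\theta'\|\le2K\|F(\theta)-F(\theta')\| .
\end{equation}
If also $\|F(v)\|\le r/(2K)$ and $0<\gamma\le1/\|H\|$, then $\theta\mapsto\theta-\gamma F(\theta)$ is a contraction of the ball into itself with factor $1-\gamma/(2K)$. In particular, $F$ has exactly one zero there.
\end{Lemma}
\begin{proof}
Inequality \eqref{eq:inv} follows from $H\succeq I/K$. Since $\|I-\gamma H\|\le1-\gamma/K$, the map has Lipschitz constant at most $1-\gamma/(2K)$. It moves $v$ by at most $\gamma r/(2K)$, so it preserves the ball.
\end{proof}

\begin{Lemma}\label{lem:zeros}
Suppose Assumptions \ref{as:loss} and \ref{as:dist} hold, $|w_i|\le2$ and $\delta\le c_*$. There is a constant $r_0\in(0,1]$ such that the following holds on $\cE_k$, for $F=F_k$ and, if $k<n$, for $F=F_{k+1}^\circ$. The map $F$ is $Cr$-linear on $\Ball(r)$ for every $r\in[\sqrt\delta,r_0]$, and it is $\frac1{2K}$-linear on $\Ball(r_0)$. It has a unique zero in $\Ball(r_0)$, and this zero lies in $\Ball(C\sqrt\delta)$.
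\end{Lemma}
\begin{proof}
For $t^*\in\R$ and $t,t'\in\CC$,
\begin{equation}\label{eq:scalar}
|\psi([t],y)-\psi([t'],y)-\psi'(t^*,y)(t-t')|\le C\min\{1,|t-t^*|+|t'-t^*|\}\,|t-t'| .
\end{equation}
Indeed, if the minimum is less than one, nothing is clipped and we use the bound on $\psi''$. Otherwise we use the bound on $\psi'$ and the fact that clipping is $1$-Lipschitz.

Take $\theta,\theta'\in\Ball(r)$. Let $\eta(z)$ be the expression inside the absolute value in \eqref{eq:scalar}, evaluated at $(t,t',t^*)=(x^\top\theta,x^\top\theta',x^\top\ts)$. Then $F_k(\theta)-F_k(\theta')-H(\theta-\theta')$ equals
\[
\frac1n\sum_{i\le k}w_i\eta(z_i)x_i+\frac1n\sum_{i\le k}\big(w_i\psi'(x_i^\top\ts,y_i)x_ix_i^\top-H\big)(\theta-\theta')+\frac{n-k}n\E\,\eta(z)x .
\]
Each of the three terms has norm at most $Cr\|\theta-\theta'\|$. For the first, apply Lemma \ref{lem:gram} with $\lambda_i=\min\{1,|x_i^\top(\theta-\ts)|+|x_i^\top(\theta'-\ts)|\}$; here $\frac1n\sum_{i\le k}\lambda_i^2\le Cr^2$ by \eqref{eq:E2}. For the second, use \eqref{eq:E1} and $r\ge\sqrt\delta$. For the third, use \eqref{eq:scalar} and H\"older's inequality.

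Subtracting $G/n$ adds at most $C/n\le Cr$ to the linearity constant, and leaves the value at $\ts$ unchanged. This covers $F^\circ_{k+1}$. Choose $r_0$ with $Cr_0\le1/(2K)$. By \eqref{eq:E1}, $\|F(\ts)\|\le C_0\sqrt\delta\le r_0/(2K)$. Lemma \ref{lem:fix} gives the zero, and \eqref{eq:inv} places it in $\Ball(2KC_0\sqrt\delta)$.
\end{proof}

\end{document}
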